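\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\eps}{\varepsilon}

\title{Exact Regions and Convergence Rates of the EF1--Core Frontier\\ in Many-to-One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much coalition stability survives when workers are divided among $m$ firms subject to EF1. Values are additive, payments are transferable, and every positive value is at least a fraction $\delta\in(0,1)$ of the worker's highest value. Qin showed that the worst-case core factor $H_m(\delta)$ is at most $u_m(\delta)=\delta+(1-\delta)/m$, with equality for two firms and for three firms when $\delta\le1/2$. We prove equality for three firms at every $\delta$, and for every $m$ when $\delta\le1/(m-1)$. For markets without zero values, we show that the frontier equals $u_m(\delta)$ for all $m$ and $\delta$. For general markets we prove $H_m(\delta)\ge\delta+\delta(1-\delta)^3/(750m^2)$, whereas the previous bound was $\delta$ for large $m$. If EF1 is relaxed by a fixed factor $\beta<1$, the excess over a fixed $\delta$ has exact order $1/m$. The exact value of $H_m(\delta)$ remains open when $m\ge4$ and $\delta>1/(m-1)$.
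\end{abstract}

\section{Introduction}

\subsection{Research question: does fairness cost more stability than welfare?}
An organization that spreads talent evenly over its teams must place some workers where they are not most productive. This lowers output. It also gives other teams a reason to recruit those workers, and compensation can offset that incentive only in part.

Qin~\cite{Qin} measured the second effect in a many-to-one market with transferable payments. Fairness is envy-freeness up to one worker (EF1) among firms. The stability of a matching $X$ is the largest factor $\alpha(X)$ for which it supports an approximate core outcome. If $H_m(\delta)$ is the best factor that an EF1 matching can guarantee with $m$ firms and positive-edge quality at least $\delta$, the main theorem of~\cite{Qin} reads
\begin{equation}\label{eq:qin}
\Gamma_m(\delta):=\max\left\{\delta,\frac1{m-(m-1)\delta}\right\}\le H_m(\delta)\le u_m(\delta):=\delta+\frac{1-\delta}{m}.
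\end{equation}
The upper bound is the worst-case welfare ratio of EF1. For $m\ge4$, the two bounds meet at no $\delta\in(0,1)$, and for $\delta\ge1/(m-1)$ the lower bound equals $\delta$. Every matching along positive edges achieves that value. We therefore ask:
\begin{enumerate}[label=(\roman*)]
\item For which markets can an EF1 matching reach the core factor $u_m(\delta)$?
\item In all other markets, how far above $\delta$ can the guarantee be raised?
\end{enumerate}

\subsection{A common tool: profit above reserve wages}
Let $M_j$ be the highest value of worker $j$. Every firm with a positive value for $j$ can afford the \emph{reserve wage} $\delta M_j$. At this wage and core factor $\delta+\eps$, a rival gains at most $\eps M_j$ by recruiting $j$. Stability then requires each firm's profit to cover the sum of these gains.

The difficulty is a firm whose own workers produce only their reserve wages. It can make a profit only by paying less, which increases the gains of its rivals. Along a chain of such firms the effect multiplies. Each of our constructions either prevents these chains or bounds their cost.

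\subsection{Main results and contributions}
There are four results, all for $0<\delta<1$.

\textbf{1. The complete frontier for markets without zero values.}
If all values are positive, repeated maximum-weight matching gives an EF1 matching that supports a $u_m(\delta)$-core. This is optimal for every $m$ and $\delta$ (Theorem~\ref{thm:positive}).

\textbf{2. An exact region for every number of firms.}
With zeros allowed, we find the exact worst-case core factor of Qin's maximum-edge round algorithm. It is strictly larger than $\Gamma_m(\delta)$, and it equals $u_m(\delta)$ when $\delta\le1/(m-1)$ (Theorem~\ref{thm:greedy}). At $\delta=1/(m-1)$, the guarantee rises from $1/(m-1)$ to the optimal value $2/m$.

\textbf{3. The complete three-firm frontier.}
We prove $H_3(\delta)=(1+2\delta)/3$ for every $\delta$, closing the gap left in~\cite{Qin} for $\delta>1/2$ (Theorem~\ref{thm:three}).

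\textbf{4. Convergence rates.}
For fixed $\delta$, the guarantee of the maximum-edge algorithm tends to $\delta$ exponentially fast in $m$. The frontier does not: a new EF1 construction gives $H_m(\delta)-\delta=\Omega(m^{-2})$ (Theorem~\ref{thm:poly}). For $\beta$-EF1 with fixed $\beta<1$, the excess is $\Theta(1/m)$ (Theorem~\ref{thm:beta}).

We do not determine $H_m(\delta)$ for $m\ge4$ and $\delta>1/(m-1)$. By the first result, any instance that falls below $u_m(\delta)$ must contain zero values.

\subsection{Relation to the literature}

\paragraph{The EF1--core frontier.}
The closest work is~\cite{Qin}, and we know of no later improvement of~\eqref{eq:qin}. From that paper we take the model, the single-firm form of the core constraints, the upper-bound instance, the maximum-edge algorithm, and the idea of adding payments across rounds. Its three-firm analysis by extreme rays gives the case $m=3$ of the guarantee in Theorem~\ref{thm:greedy}.

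\paragraph{Assignment games and approximate cores.}
Several of our wage schemes come from the duality of Shapley and Shubik~\cite{SS}. Multiplicative approximate cores have also been studied for general matching games~\cite{Vaz} and online assignment games~\cite{MGG}.

\paragraph{EF1, welfare, and subsidies.}
EF1 goes back to~\cite{LMMS,Budish}. Its welfare cost for unnormalized values is linear in the number of agents~\cite{BBS,Bu}. Starting from one maximum-weight matching and then completing it is an idea used in~\cite{BBS}. Repeated maximum-weight matching and its EF1 property are due to Brustle et al.~\cite{Brustle}, who used it in the subsidy model of Halpern and Shah~\cite{HS}. What we add for that algorithm is the core guarantee.

\paragraph{Completing partial allocations.}
Round robin in a topological order of the envy graph appears in Biswas and Barman~\cite{BB}. The completion lemma that we use is Proposition~5 of Prakash, Igarashi, and Vaish~\cite{PIV}. Section~\ref{sec:beta} deletes neighborhoods of Hall violators, as in work on envy-free matchings~\cite{GSV,AS}.

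\section{Model, benchmarks, and composition of blocks}

There is a set $F$ of $m\ge2$ firms and a finite set $W$ of workers. Values are $a_{ij}\ge0$, with $V_i(T)=\sum_{j\in T}a_{ij}$ and $M_j=\max_i a_{ij}$. Workers with $M_j=0$ affect neither fairness nor stability, so we omit them. A market has \emph{quality at least $\delta$} if
\[
a_{ij}>0\quad\Longrightarrow\quad a_{ij}\ge r_j:=\delta M_j .
\]
We assume this throughout, with $0<\delta<1$; the endpoints are settled by~\eqref{eq:qin}. The market is \emph{positive} if every $a_{ij}>0$.

A matching $X=(X_i)_{i\in F}$ partitions $W$. It \emph{supports an $\alpha$-core} if there are profits $x_i\ge0$ and wages $y_j\ge0$ with $x_i+y(X_i)=V_i(X_i)$ for all $i$ and
\[
x(I)+y(T)\ge\alpha\sum_{j\in T}\max_{i\in I}a_{ij}\qquad(\varnothing\ne I\subseteq F,\ T\subseteq W).
\]
The largest such $\alpha$ is $\alpha(X)$. By~\cite[Lemma~1]{Qin}, the coalition constraints are equivalent to
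\begin{equation}\label{eq:single}
x_i\ge\sum_{j\in W}\pos{\alpha a_{ij}-y_j}\qquad(i\in F).
\end{equation}
We call $\pos{\alpha a_{ij}-y_j}$ the \emph{gap} of $i$ on $j$. The sum includes the firm's own workers. For $\alpha=\delta+\eps$ with $\eps\ge0$,
\begin{equation}\label{eq:gap}
y_j\ge r_j\quad\Longrightarrow\quad\pos{\alpha a_{ij}-y_j}\le\eps a_{ij}\le\eps M_j .
\end{equation}

For $\beta\in(0,1]$, a matching is \emph{$\beta$-EF1} if, whenever $X_k\neq\varnothing$, each firm $i$ has some $g\in X_k$ with $V_i(X_i)\ge\beta V_i(X_k\setminus\{g\})$. EF1 is the case $\beta=1$. The \emph{envy} of $i$ toward $k$ is $V_i(X_k)-V_i(X_i)$. Define
\[
H_m(\delta)=\inf\ \max_{X:\,\mathrm{EF1}}\alpha(X),
\]
where the infimum is over $m$-firm markets of quality at least $\delta$. Restricting to positive markets defines $H_m^+(\delta)$. Replacing EF1 by $\beta$-EF1 defines $H_m^\beta(\delta)$.

\begin{proposition}[Upper bound~\cite{Qin}]\label{prop:upper}
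Each of $H_m(\delta)$, $H_m^+(\delta)$, and $H_m^\beta(\delta)$ is at most $u_m(\delta)$.
\end{proposition}
\begin{proof}
Take $m$ workers, each worth $1$ to one firm and $\delta$ to all others. A $\beta$-EF1 matching gives one worker to each firm. The grand-coalition constraint is then $1+(m-1)\delta\ge\alpha m$.
\end{proof}

\begin{lemma}[Assignment duality~\cite{SS}]\label{lem:dual}
Let $\nu$ be a maximum-weight one-to-one matching for real weights $w_{ij}$ between two finite sets. There are $\xi_i,t_j\ge0$ such that $\xi_i+t_j\ge w_{ij}$ for all $i,j$, equality holds on $\nu$, and the variables of unmatched vertices are zero.
\end{lemma}

Our three exact results assign workers in small groups.

\begin{definition}[Admissible and financed blocks]
Let $U$ be the set of unassigned workers. A \emph{block} is a family $(Q_i)_{i\in F}$ of disjoint sets with nonempty union $T\subseteq U$. Put $v_i=\max_{j\in U\setminus T}a_{ij}$, or $v_i=0$ if $T=U$. The block is \emph{admissible} if for all $i\ne k$, either $V_i(Q_k)\le V_i(Q_i)$ or some $g\in Q_k$ satisfies
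\begin{equation}\label{eq:adm}
V_i(Q_k\setminus\{g\})+v_i\le V_i(Q_i).
\end{equation}
It is \emph{$\alpha$-financed} if there are wages $y\ge0$ on $T$ with $V_i(Q_i)-y(Q_i)\ge\sum_{j\in T}\pos{\alpha a_{ij}-y_j}$ for every $i$.
\end{definition}

A block with at most one worker per firm is admissible if every firm has $V_i(T)=0$ or $V_i(Q_i)\ge v_i$. An $\alpha$-financed block is also financed at every smaller factor.

\begin{lemma}[Composition]\label{lem:compose}
A matching formed by successive admissible, $\alpha$-financed blocks is EF1 and supports an $\alpha$-core.
\end{lemma}
\begin{proof}
Adding the financing inequalities gives~\eqref{eq:single}. For EF1, fix $i,k$ and list the blocks in which $i$ has positive envy toward $k$. If there are none, we are done. Otherwise let $g_1,\dots,g_p$ be their witnesses in~\eqref{eq:adm}. Worker $g_{s+1}$ is unassigned after the $s$th listed block, so the envy in that block is at most $a_{ig_s}-a_{ig_{s+1}}$. In the last one it is at most $a_{ig_p}$. The total envy is at most $a_{ig_1}$.
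\end{proof}

\section{Positive markets: competitive wages attain the upper bound}

In a positive market, the algorithm of~\cite{Brustle} admits competitive wages that never fall below the reserve wages.

\begin{theorem}[Optimal guarantee without zero values]\label{thm:positive}
In a positive market, repeatedly assign a maximum-weight one-to-one matching between the firms and the unassigned workers. The result is EF1 and supports a $u_m(\delta)$-core.
\end{theorem}
\begin{proof}
Let $\nu$ be one of these matchings and $T$ its set of workers. By optimality, no firm prefers an unmatched worker to what it receives. Thus $\nu$ is an admissible block.

On $F\times T$ put $w_{ij}=a_{ij}-r_j$. These weights are nonnegative because the market is positive. Since $|T|\le m$, every matching on $F\times T$ extends, without loss of $w$-weight, to one that covers $T$. On matchings that cover $T$, the $a$-weight and the $w$-weight differ by a constant. Hence $\nu$ also maximizes $w$ on $F\times T$.

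Take $\xi,t$ from Lemma~\ref{lem:dual} and set $y_j=r_j+t_j$. Firm $i$ earns $\xi_i$, and we have $a_{ij}-y_j\le\xi_i$ and $\delta a_{ij}\le y_j$ for all $j\in T$. Therefore
\[
u_m(\delta)a_{ij}-y_j=\frac1m(a_{ij}-y_j)+\frac{m-1}m(\delta a_{ij}-y_j)\le\frac{\xi_i}m .
\]
The at most $m$ gaps of firm $i$ sum to at most $\xi_i$. Lemma~\ref{lem:compose} completes the proof.
\end{proof}

\section{Maximum-edge rounds: the exact cost of wage chains}

We now allow zero values. A \emph{maximum-edge round}~\cite{Qin} starts with all firms active. It repeatedly selects a largest positive edge between an active firm and an unassigned worker, assigns that worker, and deactivates that firm. It stops when no such edge remains. Each round is an admissible block, and Qin's algorithm repeats rounds until all workers are assigned.

Define
\begin{equation}\label{eq:S}
S_0=0,\qquad S_N=\max_{1\le n\le N}\bigl\{n+(n+1)\delta S_{N-n}\bigr\},\qquad
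\Lambda_q(\delta)=\delta+\frac{1-\delta}{1+S_{q-1}} .
\end{equation}
Replacing $(N,n)$ by $(N+1,n+1)$ shows that $S_N$ is nondecreasing in $N$. Thus $\Lambda_q$ is nonincreasing in $q$.

\begin{lemma}[Financing a round]\label{lem:round}
The first $q$ edges of a maximum-edge round form a $\Lambda_q(\delta)$-financed block.
\end{lemma}
\begin{proof}
Write $\alpha=\Lambda_q(\delta)=\delta+\eps$, so that $1-\alpha=\eps S_{q-1}$. Label the edges $(1,1),\dots,(q,q)$ in order of selection, and let $d_1\ge\dots\ge d_q$ be their values. For $j\le q$, the selection rule and the quality assumption give
\[
a_{ij}\le d_j\quad(j\le i\le m),\qquad a_{ij}\le\min\{d_i,d_j/\delta\}\quad(i<j).
\]
It suffices to find $x_1,\dots,x_q$ with
\begin{equation}\label{eq:system}
0\le x_i\le(1-\alpha)d_i,\qquad
x_i\ge\sum_{j=i+1}^q\pos{\alpha\min\{d_i,d_j/\delta\}-d_j+x_j}.
\end{equation}
Indeed, the wage $y_j=d_j-x_j\ge\alpha d_j$ leaves no gap on $j$ for any firm $i\ge j$, and the second inequality covers all other gaps.

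\emph{Geometric values.}
First suppose that every $d_j$ equals $d_1\delta^k$ for some integer $k\ge0$, its \emph{level}. Scale so that $d_1=1$, and let $n_k$ count the indices at level $k$. Put $s_k=0$ at the last occupied level, and define the earlier terms by
\[
s_k=n_{k+1}+(n_{k+1}+1)\delta s_{k+1}.
\]
Multiplying by $\delta^k$ and telescoping gives
\begin{equation}\label{eq:levels}
\delta^ks_k=\sum_{h>k}n_h\bigl(\delta^{h-1}+\delta^hs_h\bigr).
\end{equation}
Backward induction shows that $s_k\le S_N$ for $N=\sum_{h>k}n_h$. The step uses~\eqref{eq:S} if $n_{k+1}\ge1$, and $s_k\le s_{k+1}$ otherwise. Since $n_0\ge1$, we obtain $s_k\le S_{q-1}$.

For $i$ at level $k$, set $x_i=\eps\delta^ks_k\le(1-\alpha)d_i$. In~\eqref{eq:system}, an index $j$ at the same level contributes zero. An index at level $h>k$ contributes $\eps\delta^{h-1}+\eps\delta^hs_h$. By~\eqref{eq:levels}, these terms sum to $x_i$.

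\emph{General values.}
We use the standard device of rounding to a randomly shifted geometric grid. For $\omega\in[0,1)$, let $f_\omega(v)$ be the largest number of the form $\delta^{k+\omega}$, $k\in\mathbb Z$, that is at most $v$. This map is nondecreasing and satisfies $f_\omega(v/\delta)=f_\omega(v)/\delta$. Hence
\[
\min\{f_\omega(d_i),f_\omega(d_j)/\delta\}=f_\omega\bigl(\min\{d_i,d_j/\delta\}\bigr).
\]
Also $f_\omega(v)=v\delta^{\theta}$, where $\theta$ is the fractional part of $\omega-\log_\delta v$. Thus $\int_0^1f_\omega(v)\,d\omega=cv$ for the constant $c=\int_0^1\delta^\theta\,d\theta$.

The first part of the proof gives a solution $x^\omega$ of~\eqref{eq:system} for the values $f_\omega(d_j)$, and this solution is piecewise continuous in $\omega$. Integrate these inequalities and use $\int\pos{\,\cdot\,}\ge\pos{\int\cdot\,}$. It follows that $x=c^{-1}\int_0^1x^\omega d\omega$ solves~\eqref{eq:system} for the original values.
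\end{proof}

\begin{theorem}[Exact guarantee of the maximum-edge algorithm]\label{thm:greedy}
Every execution of the maximum-edge round algorithm returns an EF1 matching with $\alpha(X)\ge\Lambda_m(\delta)$. Equality holds for some market and some tie-breaking rule. If $\delta\le1/(m-1)$, then $\Lambda_m(\delta)=u_m(\delta)$.
\end{theorem}
\begin{proof}
The guarantee follows from Lemmas~\ref{lem:compose} and~\ref{lem:round}.

For equality, choose positive integers $n_1,n_2,\dots$ with sum $m-1$ and $s_0=S_{m-1}$, and put $n_0=1$. Create $n_k$ firm--worker pairs at level $k$. A firm at level $k$ values its own worker at $\delta^k$, every worker at level $h>k$ at $\delta^{h-1}$, and all other workers at zero. The algorithm may select the pairs in order of level.

Suppose this matching supports a $(\delta+\eps)$-core. A worker $j$ at level $h\ge1$ has wage $\delta^h-x_j$, so every firm at an earlier level has gap at least $\eps\delta^{h-1}+x_j$ on $j$. By~\eqref{eq:levels} and backward induction, every firm at level $k$ has profit at least $\eps\delta^ks_k$. The coalition of the level-zero firm and all workers now gives $1-\delta-\eps\ge\eps s_0$. Hence $\delta+\eps\le\Lambda_m(\delta)$.

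Finally, $S_N=N$ whenever $N\delta\le1$. The choice $n=N$ in~\eqref{eq:S} gives $N$. For $n<N$, induction and $(n+1)\delta\le1$ give at most $n+(N-n)$. Take $N=m-1$.
\end{proof}

For $n=\lceil2/\delta\rceil$ and $N\ge n$, the recurrence gives $S_N\ge2S_{N-n}$. For fixed $\delta$, the excess $\Lambda_m(\delta)-\delta$ is therefore exponentially small in $m$. A stronger bound needs a different choice of matching.

\section{Low-dimensional structure: repairing a three-firm round}

With three firms, $S_2=\max\{2,1+2\delta\}$. A round can fall short of $u_3(\delta)$ when the second firm cuts its wage to cover a gap on the third worker, and the first firm must absorb that cut. Such a round can always be shortened, rearranged, or enlarged.

\begin{theorem}[Optimal guarantee for three firms]\label{thm:three}
Every three-firm market has an EF1 matching that supports a $(1+2\delta)/3$-core.
\end{theorem}
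\begin{proof}
Appendix~\ref{app} shows that every nonempty set of unassigned workers contains an admissible, $u_3(\delta)$-financed block. Apply Lemma~\ref{lem:compose}.
\end{proof}

\section{Global construction: a polynomial margin under exact EF1}\label{sec:global}

The construction has three stages. Each firm first receives at most one \emph{anchor} worker. It then receives a sample of round-robin picks from each class of workers with similar $M_j$. These two stages provide enough profit to pay every other worker the reserve wage. The last stage assigns the remaining workers without moving earlier ones.

\subsection{Anchors, classes, and completion}
Scale values so that every $M_j\le1$, and put $\lambda=(2+\delta)/3$. Then $\lambda\ge2/3$ and $1-\lambda=(1-\delta)/3$. The AM--GM inequality gives $\lambda^3\ge\delta$. Call worker $j$ a \emph{target} of firm $i$ if $a_{ij}\ge\lambda M_j$.

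Choose a maximum-weight one-to-one matching for the weights $a_{ij}-\lambda^2M_j$, with dual variables $\xi,t$ from Lemma~\ref{lem:dual}. Its workers are the anchors. Let $K_i$ be the set, of size at most one, that it gives to firm $i$. Put $\sigma_i=\lambda^2M_j+t_j$ if $K_i=\{j\}$, and $\sigma_i=0$ if $K_i=\varnothing$. Duality gives
\begin{gather}
V_i(K_i)=\xi_i+\sigma_i,\qquad V_i(K_k)-V_i(K_i)\le\sigma_k-\sigma_i,\label{eq:anchor}\\
\xi_i\ge\lambda(1-\lambda)M_j\quad\text{for every target $j$ of $i$ that is not an anchor.}\label{eq:credit}
\end{gather}
Relabel the firms so that $\sigma_1\le\dots\le\sigma_m$. For $\ell\ge0$, let the \emph{class} $C_\ell$ consist of the non-anchor workers with $\lambda^{\ell+1}<M_j\le\lambda^\ell$.

\begin{lemma}[Counting certificate]\label{lem:count}
Let $X$ assign all workers along positive edges, with $K_i\subseteq X_i$. Let $q_{i\ell}$ count the workers $j\in X_i\cap C_\ell$ with $a_{ij}\ge\lambda^{\ell+2}$. Suppose that, for some $\Theta>0$, each firm $i$ has at most $\Theta(1+q_{i\ell})$ targets in each $C_\ell$. Then $\alpha(X)\ge\delta+\eps$ for
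\[
\eps=\min\left\{\frac{\delta(1-\delta)}3,\ \frac{4(1-\delta)^2}{81\,\Theta}\right\}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=\delta+\eps$. We have $\eps\Theta\le\lambda^2(1-\lambda)^2$ and $\alpha\lambda\le\delta(2-\lambda)\lambda\le\delta$. In particular, $\alpha\le\lambda^2$.

Pay $\sigma_i$ to the anchor of firm $i$, and pay $r_j$ to every other worker. Anchors create no gaps, because their wages are at least $\lambda^2M_j$. A firm has no gap on a worker who is not its target, because $\alpha\lambda\le\delta$. Every worker yields a nonnegative profit, and $\delta\le\lambda^3$ gives
\[
x_i\ge\xi_i+\lambda^2(1-\lambda)\sum_\ell q_{i\ell}\lambda^\ell .
\]
If no class contains a target of $i$, then $i$ has no gaps. Otherwise let $C_h$ be the first such class. By~\eqref{eq:gap}, the gaps of $i$ sum to at most
\[
\eps\Theta\sum_{\ell\ge h}(1+q_{i\ell})\lambda^\ell\le(1-\lambda)\lambda^{h+2}+\lambda^2(1-\lambda)\sum_\ell q_{i\ell}\lambda^\ell .
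\]
The first term is at most $\xi_i$ by~\eqref{eq:credit}. Hence~\eqref{eq:single} holds.
\end{proof}

Call a partial matching \emph{ordered} if, for all $i<k$, firm $k$ has no positive envy toward $i$, and firm $i$ satisfies the EF1 condition toward $k$. In \emph{round robin}, firms take turns in a fixed order. Each picks its best remaining worker, or passes if it values all remaining workers at zero.

\begin{lemma}[Completion~\cite{BB,PIV}]\label{lem:complete}
Any set of unassigned workers can be added to an ordered partial matching, along positive edges, so that the result is EF1.
\end{lemma}
\begin{proof}
Use round robin in the order $1,\dots,m$, and let $i<k$. Firm $i$ picks before $k$ in every round, so its envy toward $k$ does not increase. Firm $k$ weakly prefers what it gets in each round to what $i$ picks in the next. It had no envy before, so removing the first pick of $i$ eliminates its envy.
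\end{proof}

\subsection{Sampling rounds across a wage gap}
A firm with a small anchor may already envy another firm by a whole worker, so it needs priority in the sample. That priority creates envy in the opposite direction, which must be absorbed by the difference in anchor wages. We make these errors small by sampling, and then place the priority boundary where no error crosses it.

Set
\[
L=\left\lceil\frac{12m}{\delta(1-\lambda)}\right\rceil,\qquad
I_\ell=\left[\tfrac\delta2\lambda^{\ell+1},\tfrac\delta2\lambda^\ell\right).
\]
The intervals $I_\ell$ are disjoint, and their lengths satisfy $2m\lambda^\ell/L\le|I_\ell|/3$.

\begin{algorithm}[ht]
\caption{Anchored sampling}\label{alg}
\begin{algorithmic}[1]
\State Give each firm $i$ its anchor set $K_i$
\For{each nonempty class $C_\ell$}
\State Simulate round robin on $C_\ell$ in the order $m,\dots,1$
\State Let $b_i^t$ be the value of the pick of $i$ in round $t$, or $0$ if there is none
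\State For $c\in\{2,\dots,L+1\}$, put $\mathcal T_c=\{c,c+L,c+2L,\dots\}$
\State Choose $c$ so that $e_{i\ell}=\sum_{t\in\mathcal T_c}(b_i^{t-1}-b_i^{t+1})$ satisfies $\sum_ie_{i\ell}\le|I_\ell|/3$
\State Choose $\tau_\ell$ in the lower half of $I_\ell$ and outside $\bigcup_k(\sigma_k-e_{k\ell},\sigma_k]$
\State Call $i$ \emph{early} if $\sigma_i<\tau_\ell$, and \emph{late} otherwise
\State For $t\in\mathcal T_c$, early firms keep their round-$t$ picks and late firms their round-$(t+1)$ picks
\EndFor
\State Assign all remaining workers by Lemma~\ref{lem:complete}
\end{algorithmic}
\end{algorithm}

Both choices in Algorithm~\ref{alg} exist. The sequence $b_i^t$ is nonincreasing and eventually zero. Summing $e_{i\ell}$ over the $L$ values of $c$ therefore gives $b_i^1+b_i^2\le2\lambda^\ell$, and averaging yields a suitable $c$. The intervals that $\tau_\ell$ must avoid then have total length at most $|I_\ell|/3$, so they cannot cover half of $I_\ell$.

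\begin{lemma}[The sample is ordered]\label{lem:ordered}
Let $Y_i$ be the set of picks kept by firm $i$. Then $(K_i\cup Y_i)_{i\in F}$ is ordered.
\end{lemma}
\begin{proof}
Two facts hold for the picks kept in class $C_\ell$.
\begin{enumerate}[label=(\alph*)]
\item The envy of $i$ toward any firm is at most $e_{i\ell}$. Indeed, a worker picked in round $t$ or $t+1$ is worth at most $b_i^{t-1}$ to $i$, while $i$ keeps value at least $b_i^{t+1}$.
\item The envy of $i$ toward $k$ is nonpositive if $i$ is early and $k$ is late, or if they have the same status and $i>k$. In both cases, each kept turn of $i$ precedes the corresponding turn of $k$.
\end{enumerate}
If $\tau_\ell\le\sigma_k$, the choice of $\tau_\ell$ gives $[\tau_\ell,\tau_\ell+e_{k\ell})\subseteq I_\ell\cap[\tau_\ell,\sigma_k]$. Since the $I_\ell$ are disjoint,
\begin{equation}\label{eq:pack}
\sum_{\ell:\ \theta<\tau_\ell\le\sigma_k}e_{k\ell}\le\sigma_k-\theta\qquad(0\le\theta\le\sigma_k).
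\end{equation}

Fix $i<k$. By (b), firm $k$ can have positive envy toward $i$ only in classes with $\sigma_i<\tau_\ell\le\sigma_k$. By (a) and~\eqref{eq:pack}, these classes contribute at most $\sigma_k-\sigma_i$. By~\eqref{eq:anchor}, the anchors contribute at most $\sigma_i-\sigma_k$. Hence $k$ does not envy $i$.

Now consider $i$ as the observer. If $V_i(Y_k)=0$, the EF1 condition holds because $|K_k|\le1$. Otherwise let $h$ be the smallest index for which some $g\in Y_k\cap C_h$ has $a_{ig}>0$. Only classes $\ell\ge h$ can contribute positive envy.

Suppose $\sigma_k\ge\tau_h$. Then $k$ has an anchor and is late in every class $\ell\ge h$. By (b), positive envy arises only where $\tau_\ell\le\sigma_i$. Applying~\eqref{eq:pack} to firm $i$ with $\theta=0$ gives
\[
V_i(Y_k)-V_i(Y_i)\le\sigma_i\le V_i(K_i).
\]
Removing the anchor of $k$ eliminates the envy.

Suppose instead that $\sigma_k<\tau_h$. By~\eqref{eq:anchor} and (a), the total envy is at most
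\[
\sigma_k+\sum_{\ell\ge h}\frac{|I_\ell|}3\le\frac\delta2\lambda^h+\frac\delta6\lambda^h\le\delta\lambda^{h+1}<a_{ig}.
\]
Removing $g$ eliminates it.
\end{proof}

\begin{theorem}[Polynomial margin]\label{thm:poly}
In every market, Algorithm~\ref{alg} returns an EF1 matching with
\[
\alpha(X)\ge\delta+\frac{\delta(1-\delta)^3}{750\,m^2}.
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:complete} and~\ref{lem:ordered} give EF1, and all assignments use positive edges.

Fix $i$ and $\ell$. Let $t^*$ be the number of simulated rounds with $b_i^t\ge\lambda^{\ell+2}$. Every target of $i$ in $C_\ell$ is worth more than $\lambda^{\ell+2}$ to $i$, so none remains at its turn in round $t^*+1$. There are thus at most $m(t^*+1)$ such targets.

The $(q_{i\ell}+1)$st kept turn of $i$ occurs by round $(q_{i\ell}+1)L+2$. It must occur after round $t^*$, by the definition of $q_{i\ell}$. Hence $t^*+1\le(q_{i\ell}+1)(L+2)$. Moreover,
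\[
L+2\le\frac{36m}{\delta(1-\delta)}+3\le\frac{37m}{\delta(1-\delta)}.
\]
Apply Lemma~\ref{lem:count} with $\Theta=37m^2/[\delta(1-\delta)]$, and note that $81\cdot37/4<750$.
\end{proof}

\section{Main result: the improved EF1--core minimax frontier}

Table~\ref{tab} compares the resulting bounds with those of~\cite{Qin}.

\begin{table}[ht]
\centering
\caption{Lower bounds for $0<\delta<1$. The upper bound is $u_m(\delta)$ in every row.}\label{tab}
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lcc}
\toprule
Markets & Qin~\cite{Qin} & This paper\\
\midrule
$m=3$, $\delta>1/2$ & $\frac{1+\delta+2\delta^2}{2(1+\delta)}$ & $u_3(\delta)$, exact\\
$m\ge4$, $\delta\le\frac1{m-1}$ & $\frac1{m-(m-1)\delta}$ & $u_m(\delta)$, exact\\
$m\ge4$, $\delta>\frac1{m-1}$, positive values & $\delta$ & $u_m(\delta)$, exact\\
$m\ge4$, $\delta>\frac1{m-1}$, zeros allowed & $\delta$ & $\max\bigl\{\Lambda_m(\delta),\,\delta+\frac{\delta(1-\delta)^3}{750m^2}\bigr\}$\\
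\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Finite-firm frontier]\label{thm:main}
Let $m\ge2$ and $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item If $m\le3$ or $\delta\le1/(m-1)$, then $H_m(\delta)=u_m(\delta)$.
\item For positive markets, $H_m^+(\delta)=u_m(\delta)$ with no further restriction on $m$ or $\delta$.
\item In all cases,
\[
\Gamma_m(\delta)<\max\left\{\Lambda_m(\delta),\ \delta+\frac{\delta(1-\delta)^3}{750m^2}\right\}\le H_m(\delta)\le u_m(\delta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds, and Theorems~\ref{thm:positive}--\ref{thm:poly} give the lower bounds. It remains to check that $\Gamma_m(\delta)<\Lambda_m(\delta)$. Put $D=m-(m-1)\delta$. Then
\[
\delta D-1=(1-\delta)\bigl((m-1)\delta-1\bigr),\qquad
u_m(\delta)D-1=\frac{(m-1)^2\delta(1-\delta)}m>0.
\]
If $\delta\ge1/(m-1)$, then $\Gamma_m(\delta)=\delta<\Lambda_m(\delta)$. Otherwise $\Gamma_m(\delta)=1/D<u_m(\delta)=\Lambda_m(\delta)$.
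\end{proof}

\section{Extension: the exact rate under relaxed fairness}\label{sec:beta}

One factor of $m$ in Theorem~\ref{thm:poly} comes from keeping only every $L$th round. Any fixed multiplicative relaxation of EF1 removes this loss.

\begin{theorem}[Rate for $\beta$-EF1]\label{thm:beta}
Let $0<\beta<1$ and $B=2+\ln(3/(2\delta))/\ln(1/\beta)$. Then
\[
\delta+\frac{\delta(1-\delta)^2}{21\,B\,m}\le H_m^\beta(\delta)\le\delta+\frac{1-\delta}m .
\]
In particular, $H_m^\beta(\delta)-\delta=\Theta(1/m)$ for fixed $\beta,\delta\in(0,1)$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, use the anchors and classes of Section~\ref{sec:global}. Positive values in $C_\ell$ lie in $(\delta\lambda^{\ell+1},\lambda^\ell]$. This range meets at most $B$ of the \emph{cells} $[\lambda^{\ell+2}\beta^{k+1},\lambda^{\ell+2}\beta^k)$, $k\in\mathbb Z$.

Process each class as follows until it is empty. Call a firm \emph{live} if it values some remaining worker of the class positively. Join each live firm to the remaining workers whose values lie in its highest occupied cell. If a matching covers all live firms, assign it. Otherwise Hall's theorem gives a set $J$ of live firms with fewer than $|J|$ neighbors. Set those neighbors aside.

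A step of the second kind empties one cell for each firm in $J$. Hence at most $mB$ workers of the class are set aside. In a step of the first kind, each firm receives at least $\beta$ times its value for any worker assigned in that step. The bundles $Y_i$ collected over all classes therefore satisfy $V_i(Y_i)\ge\beta V_i(Y_k)$.

The anchors alone are ordered by~\eqref{eq:anchor}. Add the set-aside workers to them by Lemma~\ref{lem:complete}, which gives an EF1 partial matching. Adding the bundles $Y_i$ then gives a complete $\beta$-EF1 matching along positive edges.

While a target of $i$ remains in $C_\ell$, the highest occupied cell of $i$ lies in $[\lambda^{\ell+2},\infty)$. Each assignment step during that time removes at most $m$ targets and adds one to $q_{i\ell}$. So $i$ has at most $mB+mq_{i\ell}$ targets in $C_\ell$. Apply Lemma~\ref{lem:count} with $\Theta=mB$.
\end{proof}

\section{Interpretation, scope, and open cases}

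Suppose every team can make some use of every worker. Theorem~\ref{thm:positive} then gives a planner a worst-case optimal procedure: solve a sequence of assignment problems and compute wages from their duals. Requiring each team to pay its own workers does not push worst-case stability below the worst-case welfare ratio.

Zero values prevent the exchanges on which that argument relies. Our general bound handles them, but its constant is small. Its purpose is to show that the exponential decay in Theorem~\ref{thm:greedy} is caused by the algorithm and not by EF1.

\section{Conclusion}

The EF1--core frontier equals $\delta+(1-\delta)/m$ for positive markets, for markets with at most three firms, and whenever $\delta\le1/(m-1)$. For fixed $\delta\in(0,1)$ and general markets, its excess over $\delta$ lies between the orders $m^{-2}$ and $m^{-1}$. Whether $H_m(\delta)=u_m(\delta)$ always holds is open. The first unresolved case has four firms and $\delta>1/3$.

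\appendix
\section{Technical proof for the three-firm frontier}\label{app}

Let $m=3$, $\eps=(1-\delta)/3$, and $\alpha=\delta+\eps=1-2\eps$. We find an admissible, $\alpha$-financed block in any nonempty set $U$. All workers below belong to $U$.

Simulate one maximum-edge round. If it selects at most two workers, Lemma~\ref{lem:round} applies, since $\Lambda_2(\delta)=(1+\delta)/2\ge\alpha$. Otherwise label its edges $(1,1),(2,2),(3,3)$, with values $d_1,d_2,d_3$. If $a_{31}=a_{32}=0$, the first two edges already form an admissible block, and the same lemma applies. Assume from now on that $a_{31}>0$ or $a_{32}>0$.

The selection rule gives
\begin{equation}\label{eq:sel}
d_1=M_1\ge M_j\ \ (j\in U),\qquad a_{2j},a_{3j}\le d_2\ \ (j\ne1),\qquad a_{3j}\le d_3\ \ (j\ne1,2).
\end{equation}
Put $\gamma=\pos{\alpha a_{23}-d_3}$. By~\eqref{eq:gap},
\begin{equation}\label{eq:gamma}
\gamma\le\eps a_{23}\le\eps d_2\le\eps M_2 .
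\end{equation}

\paragraph{The original round.}
Try the wages $(y_1,y_2,y_3)=(\alpha M_1,d_2-\gamma,d_3)$. Since $y_2\ge\alpha d_2$, firm $3$ has no gap. The only gap of firm $2$ is $\gamma$, which equals its profit. Firm $1$ earns $2\eps M_1$ and has gap at most $\eps M_1$ on worker $3$. Its gap on worker $2$ is at most $\eps M_2+\gamma$, and is at most $\eps M_2$ if $y_2\ge r_2$. The round is therefore financed unless
\begin{equation}\label{eq:bad}
d_2-\gamma<r_2\qquad\text{and}\qquad\eps M_1<\eps M_2+\gamma .
\end{equation}
Assume~\eqref{eq:bad}. Then $\gamma>0$, and
\begin{equation}\label{eq:chain}
d_3<\alpha a_{23}\le\alpha d_2<r_2,\qquad a_{23}-d_3=\gamma+2\eps a_{23}\ge3\gamma .
\end{equation}
Since $\delta<\alpha$, we get $d_2<M_2$, so~\eqref{eq:sel} forces $a_{12}=M_2$.

Let $z$ and $b$ be best workers in $U\setminus\{1,2\}$ for firms $1$ and $2$, respectively; they may coincide. Note that $a_{2b}\ge a_{23}>d_3\ge a_{3b}$.

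\paragraph{Case 1: $a_{32}>0$.}
Take $(Q_1,Q_2,Q_3)=(\{1\},\{b\},\{2\})$. This block is admissible because $a_{32}\ge r_2>d_3$. Pay $y_1=\alpha M_1$, $y_b=a_{2b}$, and $y_2=r_2$. Firms $2$ and $3$ have nonnegative profits and, by~\eqref{eq:sel} and~\eqref{eq:chain}, no gaps. Firm $1$ earns $2\eps M_1$ and has two gaps, each at most $\eps M_1$.

\paragraph{Case 2: $a_{32}=a_{3z}=0$ and $a_{1z}\ge a_{2b}$.}
Here $z\ne3$ and $a_{1z}=M_z$. Let $b'$ be a best worker for firm $2$ outside $\{1,2,z\}$, so $a_{2b'}\ge a_{23}>d_3$. Let $c$ be a best worker for firm $3$ outside $\{1,2,z,b'\}$. If no such worker has positive value to firm $3$, omit $c$ below. Take
\[
(Q_1,Q_2,Q_3)=(\{1,z\},\{2,b'\},\{c\}).
\]
We check~\eqref{eq:adm}. Firms $1$ and $2$ satisfy it toward firm $3$ by removing $c$. They satisfy it toward each other because
\[
a_{1b'}+v_1\le a_{11}+a_{1z},\qquad a_{2z}+v_2\le d_2+a_{2b'}.
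\]
Firm $3$ removes worker $1$ from $Q_1$ and worker $b'$ from $Q_2$. It values what is left at zero, and $V_3(Q_3)\ge v_3$.

Pay
\[
y_1=\alpha M_1,\quad y_z=\alpha M_z,\quad y_2=(1-\eps)d_2,\quad y_{b'}=a_{2b'},\quad y_c=a_{3c}.
\]
Firm $3$ has no gap. Firm $2$ earns $\eps d_2$, and its only gap, on $c$, is at most $\eps a_{2c}\le\eps d_2$. Firm $1$ earns $2\eps M_1+2\eps M_z$. Its gap on worker $2$ is at most $\eps M_2+\eps d_2\le2\eps M_1$. Its gaps on $b'$ and $c$ are each at most $\eps a_{1z}=\eps M_z$.

\paragraph{Case 3: neither case applies.}
Then $a_{32}=0$, so $a_{31}\ge r_1\ge r_2>d_3$. Moreover,
\begin{equation}\label{eq:alt}
a_{1z}<a_{2b}\qquad\text{or}\qquad\delta a_{1z}\le d_3,
\end{equation}
because $a_{3z}>0$ implies $\delta a_{1z}\le a_{3z}\le d_3$. Either alternative gives $a_{1z}<M_2$.

Assign worker $2$ to firm $1$ at wage $\alpha M_2$. No firm has a gap on this worker. Firm $1$ earns $2\eps M_2$ and prefers worker $2$ to every worker outside $\{1,2\}$. There are two ways to finish the block.

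\emph{(a) Suppose $\alpha a_{21}-a_{31}\le2\gamma$.}
Take $Q_2=\{b\}$ and $Q_3=\{1\}$, which is admissible. Pay $y_1=a_{31}$ and $y_b=a_{2b}-2\gamma$. By~\eqref{eq:gamma}, $y_b\ge\alpha a_{2b}$. Thus firm $3$ has no gap, and the profit $2\gamma$ of firm $2$ covers its only gap, on worker $1$.

By~\eqref{eq:bad}, the gap of firm $1$ on worker $1$ is at most $\eps M_1<\eps M_2+\gamma$. It remains to bound its gap on $b$ by $\eps M_2-\gamma$, which is nonnegative by~\eqref{eq:gamma}. Under the first alternative of~\eqref{eq:alt}, this gap is zero. Under the second, $\alpha a_{1b}\le\alpha a_{1z}\le d_3+\eps M_2$, while~\eqref{eq:chain} gives $y_b\ge a_{23}-2\gamma\ge d_3+\gamma$.

\emph{(b) Suppose $\alpha a_{21}-a_{31}>2\gamma$.}
Then $a_{21}\ge\alpha a_{21}>r_1+2\gamma>d_2$ by~\eqref{eq:bad}. Take $Q_2=\{1\}$ and $Q_3=\{3\}$, which is admissible. Pay $y_1=a_{21}-\gamma$ and $y_3=d_3$. By~\eqref{eq:gamma}, $y_1\ge\alpha a_{21}>a_{31}+2\gamma$. Thus firm $3$ has no gap, and the profit $\gamma$ of firm $2$ covers its only gap, on worker $3$. Firm $1$ has gap at most $\pos{\eps M_1-2\gamma}\le\eps M_2$ on worker $1$, and at most $\eps a_{1z}\le\eps M_2$ on worker $3$.

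In every case the block is admissible and $\alpha$-financed.\qed

\end{document}
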